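\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\overline{\mathcal{S}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\aff}{\operatorname{aff}}

\title{When is the Arimoto algorithm an em-algorithm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Arimoto algorithm for the channel capacity has been explained geometrically as an approximation to the em-algorithm run backward. We prove that, for every finite channel with positive transition probabilities, it is exactly a forward em-algorithm between a mixture family and an exponential family in the interior of a finite probability simplex. For such channels, the variant with step size $\mu$ is an em-algorithm if and only if $\mu$ times the contraction coefficient is less than $1$. If zero transition probabilities are allowed, and the mixture family may lie on the boundary, then the Arimoto algorithm is an em-algorithm if and only if the zero-error capacity vanishes or the channel is noiseless. The main tool is a positivity theorem. The input divergence plus a signed sum of output divergences of positive channels is itself the Kullback-Leibler divergence of a family of distributions on a finite set, if and only if it satisfies a Pinsker inequality. We also prove that, whenever the em-algorithm between two families in the interior of a finite simplex is bijective, its inverse, the Backward em-algorithm, is again an em-algorithm.
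\end{abstract}

\tableofcontents

\section{Introduction}

Shannon \cite{Shannon48} showed that the highest rate of reliable communication over a memoryless channel $W(y|x)$ with finite alphabets is the capacity
\[
C:=\sup_q I(q,W).
\]
Here $q$ runs over the input distributions and $I$ is the mutual information. The standard method for computing $C$ is the algorithm of Arimoto \cite{Arimoto} and Blahut \cite{Blahut}. The basic iteration of Information Geometry is the em-algorithm \cite{Amari}, which projects alternately onto a mixture family and an exponential family. The purpose of this paper is to decide when the first algorithm is an instance of the second. The two appear to move in opposite directions. The mutual information is the divergence from the exponential family of independent distributions; the Arimoto algorithm increases it, and the em-algorithm decreases it.

Several earlier papers compare the two algorithms. Csisz\'ar and Tusn\'ady \cite{CT} wrote the Arimoto algorithm as an alternating minimization between convex sets of measures that need not be normalized. Matz and Duhamel \cite{Matz} related it to proximal and natural gradient methods and studied step sizes. Toyota \cite{Toyota} sought an explanation inside the probability simplex. He introduced the Backward em-algorithm, which inverts the em-algorithm, and obtained the Arimoto algorithm by approximating both of its steps (see also the survey \cite{Hino}). Hayashi \cite{Hayashi} proved, under conditions that cover the channel capacity, that the backward iteration is well defined. He also converted the search for its fixed point into an em-problem. That conversion concerns the optimum, whereas we ask about the iterates. Finally, both algorithms are forms of mirror descent \cite{He,Kunstner}. This does not identify them, because an em-algorithm needs Bregman divergences that come from the Kullback-Leibler divergence on a sample space.

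We call an iteration an em-algorithm if an affine map identifies it, step for step, with the em-algorithm of two families on some finite set (Definition \ref{def.em}). Our results are as follows.
\begin{enumerate}
\item If all transition probabilities are positive, the Arimoto algorithm is an em-algorithm in the interior of a finite simplex, and the divergence being minimized is a constant minus $I(q,W)$. With step size $\mu$, it is an em-algorithm exactly when $\mu\,\eta(W)<1$, where $\eta(W)$ is the contraction coefficient (Corollary \ref{cor.step}). We give a necessary and sufficient condition for every objective that is a signed sum of mutual informations of positive channels plus a linear term (Theorem \ref{thm.main}).
\item For an arbitrary finite channel, and with mixture families on the boundary allowed, the Arimoto algorithm is an em-algorithm exactly when the zero-error capacity is $0$ or the channel is noiseless (Theorem \ref{thm.zero}).
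\item For positive channels $W_j$ and real numbers $c_j$, the function
\[
D(u\|q)-\sum_j c_jD(W_ju\|W_jq)
\]
equals $D(p_u\|p_q)$ for some family $(p_q)$ on a finite set exactly when it is at least $\varepsilon\|u-q\|^2$ for some $\varepsilon>0$ (Theorem \ref{thm.pos}). This is the main tool. It shows that, for positive channels, every strong data processing inequality with a constant larger than the optimal one comes from an identity.
\item If the em-algorithm of two families in the interior of a finite simplex is a bijection, then the Backward em-algorithm is the em-algorithm of two other families (Theorem \ref{thm.back}).
\end{enumerate}
The third result may be compared with the theorem of L\^e \cite{Le}, which realizes the metric and the cubic tensor of a compact statistical manifold in a finite model. Here the divergence itself is realized, for all pairs of points. The proof uses P\'olya's theorem \cite{Polya} and the method of pure states \cite{EHS,BSS}.Sections \ref{sec.IG} and \ref{sec.channel} fix the terminology for the two algorithms. Section \ref{sec.pos} treats signed sums of divergences, and Section \ref{sec.Arimoto} applies the result to the Arimoto algorithm. Section \ref{sec.back} deals with the Backward em-algorithm. Section \ref{sec.concl} lists what remains open, and two longer proofs are given in Section \ref{sec.app}.

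\section{Information Geometry}\label{sec.IG}

For a finite set $\Omega$, let $\cS(\Omega)$ be the set of strictly positive probability distributions on $\Omega$, and let $\bS(\Omega)$ be its closure. We write $D$ for the Kullback-Leibler divergence and $\|\cdot\|$ for the $\ell^1$-norm. Pinsker's inequality states that $D(p\|p')\ge\frac12\|p-p'\|^2$.

An \emph{exponential family} is a set
\[
E=\Big\{\nu e^f\Big/\sum\nu e^f : f\in\cF\Big\},
\]
where $\nu\in\cS(\Omega)$ and $\cF$ is a linear space of functions containing the constants. We write $AP$ for the vector of expectations under $P$ of a basis of $\cF$. A \emph{mixture family} $M$ is the relative interior of a nonempty intersection of $\bS(\Omega)$ with an affine subspace.

We use the following standard facts \cite{AN,Csiszar}.
\begin{itemize}
\item The m-projection $\Pi^{(m)}P$ is the element $e\in E$ with $Ae=AP$. It is unique when it exists, and it exists if $P\in\cS(\Omega)$. It minimizes $D(P\|\cdot)$ on $E$, and we denote the minimum by $D(P\|E)$.
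\item For $e\in\cS(\Omega)$, the minimizer of $D(\cdot\|e)$ on a polytope in $\bS(\Omega)$ is unique, and its support contains the support of every point of the polytope.
\item The e-projection $\Pi^{(e)}e$ is this minimizer for $\overline M$. It is the unique $P\in M$ such that $\sum w\log(P/e)=0$ for every vector $w$ parallel to $M$.
\end{itemize}

\begin{defi}
We call $(M,E)$ a \emph{pair} if every point of $M$ has an m-projection onto $E$. The pair is \emph{interior} if $M\subset\cS(\Omega)$. Its \emph{em-map} is $\tau:=\Pi^{(e)}\circ\Pi^{(m)}:M\to M$.
\end{defi}

\begin{defi}\label{def.em}
Let $X$ be the relative interior of a polytope. A map $F:X\to X$ \emph{is an em-algorithm} if there are a pair $(M,E)$ on a finite set and an affine surjection $\rho:M\to X$ such that $\Pi^{(m)}P$ depends only on $\rho(P)$ and
\[
\rho\circ\tau=F\circ\rho .
\]
\end{defi}

In our realizations of the Arimoto algorithm, $\rho$ will be a bijection. The impossibility results hold for every $\rho$ allowed by the definition.

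\section{Channel capacity and the Arimoto algorithm}\label{sec.channel}

Let $\Omega_1=\{1,\dots,m\}$ with $m\ge2$ be the input alphabet, and put $\cS_1:=\cS(\Omega_1)$. The vertices of $\bS_1$ are denoted by $\one_x$. A vector $v$ is \emph{tangent} if $\sum_xv_x=0$.

\begin{defi}
A \emph{channel} $W$ is a family of distributions $W_x=W(\cdot|x)$, $x\in\Omega_1$, on a finite set $\Omega_2$; outputs that never occur are discarded. It is \emph{positive} if all $W(y|x)>0$. We put
\[
Wq:=\sum_xq_xW_x,\qquad I(q,W):=\sum_xq_xD(W_x\|Wq),\qquad \eta(W):=\sup_{u\ne q}\frac{D(Wu\|Wq)}{D(u\|q)} .
\]
Two distinct inputs are \emph{confusable} if they have a common possible output. The channel is \emph{noiseless} if no two inputs are confusable.
\end{defi}

The number $\eta(W)$ is the contraction coefficient \cite{AG}. A positive channel is a mixture of another channel and, with some weight $\delta>0$, a constant one. Hence $\eta(W)\le1-\delta<1$ by convexity of $D$. The zero-error capacity is $0$ exactly when every two inputs are confusable \cite{Shannon56}.

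\begin{defi}
Let finitely many channels $W_j$ on $\Omega_1$ and real numbers $c_j$, $d_x$ be given. The \emph{Arimoto map} of the objective
\[
J(q):=\sum_jc_jI(q,W_j)+\sum_xd_xq_x
\]
is the map $F:\cS_1\to\cS_1$ defined by
\begin{equation}\label{eq.F}
F(q)_x\ \propto\ q_x\exp\Big\{\sum_jc_jD(W_j(\cdot|x)\|W_jq)+d_x\Big\}.
\end{equation}
\end{defi}

The case $J=I(\cdot,W)$ is the Arimoto algorithm, and $J=\mu I(\cdot,W)$ is the Arimoto algorithm with step size $\mu>0$. Input costs and the secrecy objective $I(\cdot,W_1)-I(\cdot,W_2)$ are also included. For $u,q\in\cS_1$ define
\begin{equation}\label{eq.T}
T(u,q):=D(u\|q)-\sum_jc_jD(W_ju\|W_jq).
\end{equation}
This is the Bregman divergence of a possibly nonconvex function whose Hessian on tangent vectors is
\begin{equation}\label{eq.H}
H(q)[v]=\sum_x\frac{v_x^2}{q_x}-\sum_jc_j\sum_y\frac{(W_jv)(y)^2}{(W_jq)(y)} .
\end{equation}
We say that $T$ \emph{satisfies a Pinsker inequality} if $T(u,q)\ge\varepsilon\|u-q\|^2$ for some $\varepsilon>0$ and all $u,q$. By Taylor's formula, this is equivalent to $H(q)[v]\ge2\varepsilon\|v\|^2$ for all $q$ and all tangent $v$.

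Up to a term independent of $x$, the derivative of $\log F(q)_x$ along $v$ is $(H(q)v)_x$, where $H(q)$ also denotes the matrix of (\ref{eq.H}). Hence the derivative of $F$ along $v$ vanishes exactly when $v$ is in the kernel of the form $H(q)$ on the tangent space.

If the channels are positive, the second sum in (\ref{eq.H}) is continuous near $\bS_1$. This has two consequences.
\begin{description}
\item[(H1)] Let $z\in\bS_1$ and $\supp v\subset\supp z$, and define $H(z)[v]$ by omitting the terms with $z_x=0$. Then $H(z)[v]=\lim_{q\to z}H(q)[v]$.
\item[(H2)] For $v\ne0$, the function $H(\cdot)[v]$ is unbounded above on $\cS_1$. The form $H(q)$ is positive definite when $q$ is near a vertex.
\end{description}

\section{Signed sums of divergences}\label{sec.pos}

\begin{theo}\label{thm.pos}
Let the channels $W_j$ be positive, and let $T$ be given by (\ref{eq.T}). The following two statements are equivalent.
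\begin{enumerate}
\item $T$ satisfies a Pinsker inequality.
\item There are a finite set $\Omega$ and distributions $p_q\in\cS(\Omega)$, $q\in\cS_1$, such that
\begin{equation}\label{eq.rep}
T(u,q)=D(p_u\|p_q)\qquad(u,q\in\cS_1).
\end{equation}
\end{enumerate}
In this case the functions $q\mapsto p_q(\omega)$ can be chosen rational and continuous on $\bS_1$, so that each of them is positive at some vertex and one of them is constant.
\end{theo}

The implication from 2 to 1 rests on the following observation, which holds for arbitrary channels.

\begin{lemm}\label{lem.affine}
Assume (\ref{eq.rep}), and let $\cF$ be spanned by the constants and the functions $\log(p_q/p_{q'})$. Then all $p_q$ lie in one exponential family with function space $\cF$, and $u\mapsto Ap_u$ is affine.
\end{lemm}
\begin{proof}
For the first claim, take any $p_{q'}$ as $\nu$. For the second, note that $\sum p_u\log(p_q/p_{q'})=T(u,q')-T(u,q)$, which is affine in $u$ by (\ref{eq.T}).
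\end{proof}

For the other implication we need a calculus of functions of $(u,q)\in\cS_1\times\cS_1$, which we call \emph{kernels}. For a positive function $f$ on $\cS_1$, put
\[
[f](u,q):=f(u)\log\frac{f(u)}{f(q)}-f(u)+f(q).
\]
Then $[cf]=c[f]$ and $[c]=0$ for constants $c>0$. For positive functions $f_1,\dots,f_n$ with sum $f$, define the \emph{bracket}
\[
\langle f_1,\dots,f_n\rangle:=\sum_i[f_i]-[f]=f(u)\,D(s_u\|s_q),\qquad s:=(f_i/f)_i .
\]
Entries that are identically zero are dropped. The product $a\xi$ of a function $a$ and a kernel $\xi$ always means $a(u)\xi(u,q)$. The following rules are immediate. They are the classical rules for entropy, which also appear in Cathelineau's infinitesimal dilogarithm \cite{Cathelineau}.
\begin{description}
\item[(R1)] $\langle af_1,\dots,af_n\rangle=a\langle f_1,\dots,f_n\rangle$ for positive $a$.
\item[(R2)] If the entries are divided into groups, the bracket equals the bracket of the group sums plus the brackets of the groups.
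\item[(R3)] $\langle f_ig_k\rangle_{i,k}=\big(\sum_kg_k\big)\langle f_i\rangle_i+\big(\sum_if_i\big)\langle g_k\rangle_k$.
\end{description}
Since $D$ is additive over independent samples, we also have
\begin{equation}\label{eq.copies}
\sum_{i_1,\dots,i_N}\Big[\frac{f_{i_1}\cdots f_{i_N}}{f^{N-1}}\Big]=N\langle f_1,\dots,f_n\rangle+[f],
\end{equation}
and the functions on the left sum to $f$. Thus a sum of terms $[\,\cdot\,]$ with positive signs can produce the negative term $-(N-1)[f]$.

Let $\cP$ be the set of nonzero functions on $\cS_1$ given by polynomials in $q_1,\dots,q_m$ with nonnegative coefficients. P\'olya's theorem \cite{Polya} says that every polynomial that is strictly positive on $\bS_1$ belongs to $\cP$. For a word $\bx\in\Omega_1^d$, put $q^{\bx}:=q_{x_1}\cdots q_{x_d}$. Since $\sum_xq_x=1$, each $f\in\cP$ can be written, for all large $d$, as $\sum_{\bx\in\Omega_1^d}\alpha_{\bx}q^{\bx}$ with $\alpha_{\bx}\ge0$.

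Let $\cC$ be the set of finite sums of brackets with entries in $\cP$. It is a convex cone of nonnegative kernels, and by (R1) it is stable under multiplication by $\cP$. Write $\xi\preceq\xi'$ if $\xi'-\xi\in\cC$. By (R2), merging or deleting entries decreases a bracket in this order, and splitting an entry into constant multiples leaves the bracket unchanged. Put
\[
U:=\langle q_1,\dots,q_m\rangle=\sum_x[q_x]=D(u\|q).
\]
By (\ref{eq.copies}), $\langle q^{\bx}\rangle_{\bx}=\sum_{\bx}[q^{\bx}]=dU$.

\begin{lemm}\label{lem.unit}
Let $\xi\in\cC$.
\begin{enumerate}
\item There is a constant $K$ with $\xi\preceq KU$.
\item For every $\theta>0$ we can write $\xi+\theta U=\sum_\omega[p_\omega]$, where the $p_\omega$ are finitely many quotients of elements of $\cP$ and $\sum_\omega p_\omega$ is a constant not exceeding $\theta$.
\end{enumerate}
\end{lemm}
\begin{proof}
It suffices to treat one bracket $\xi=\langle f_1,\dots,f_n\rangle$. Expand all $f_i$ in words of the same length $d\ge1$. Write $f=\sum_if_i=\sum_{\bx}\alpha_{\bx}q^{\bx}$ accordingly, and take $B>\max\alpha_{\bx}$. The tuple $(f_i)$ arises from $(Bq^{\bx})$ by splitting, deleting and merging. Hence $\xi\preceq BdU$.

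For the second claim, consider the following three families of functions. The last column follows from (\ref{eq.copies}).
\[
\begin{array}{lll}
\text{functions}&\text{their sum}&\text{sum of their kernels}\\[2pt]
f_{i_1}\cdots f_{i_N}/f^{N-1}& f& N\xi+[f]\\[2pt]
\alpha_{\bx}\alpha_{\bx'}q^{\bx}q^{\bx'}/f& f& 2\sum\alpha_{\bx}[q^{\bx}]-[f]\\[2pt]
2(B-\alpha_{\bx})q^{\bx}& 2B-2f& 2BdU-2\sum\alpha_{\bx}[q^{\bx}]
\end{array}
\]
Together the functions sum to $2B$, and their kernels sum to $N\xi+2BdU$. Take $N>2Bd/\theta$, divide all the functions by $N$, and adjoin the functions $(\theta-2Bd/N)q_x$.
\end{proof}

The next proposition turns convexity into membership in $\cC$.

\begin{prop}\label{prop.core}
Let $\ell_k$ be finitely many affine functions that are positive on $\bS_1$, with linear parts $\dot\ell_k$. Let $\gamma_k$ be real numbers such that $\sum_k\gamma_k\ell_k$ is constant. Assume that
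\[
\sum_k\gamma_k\frac{\dot\ell_k(v)^2}{\ell_k(q)}>0
\]
for all $q\in\bS_1$ and all tangent $v\neq0$. Then $\sum_k\gamma_k[\ell_k]+\theta U\in\cC$ for every $\theta>0$.
\end{prop}

We prove it in Section \ref{app.core}.

\begin{proof}[Proof of Theorem \ref{thm.pos}]
Assume statement 2. Suppose that the affine map $u\mapsto Ap_u$ of Lemma \ref{lem.affine} is constant along a tangent direction $v\ne0$. Then $p_{q+tv}=p_q$, so $H(q)[v]=0$ for all $q$, contrary to (H2). Hence this affine map is injective, and $\|p_u-p_q\|\ge c\|u-q\|$ for some $c>0$. Pinsker's inequality gives statement 1.

Assume statement 1. Write $T=\sum_x[q_x]+\sum_k\gamma_k[\ell_k]$, where $\ell_k$ runs over the coordinates of the $W_jq$ and $\gamma_k$ is the corresponding $-c_j$. Then $\sum_k\gamma_k\ell_k$ is constant. For small $\delta>0$, all $\ell_k$ are positive on the enlarged simplex
\[
\Delta_\delta:=\Big\{q:\ \sum_xq_x=1,\ q_x\ge-\delta\Big\}.
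\]
Put
\[
T_\delta:=(1-\delta)\sum_x[q_x+2\delta]+\sum_k\gamma_k[\ell_k].
\]

We claim that the Hessian form of $T_\delta$ is positive definite on $\Delta_\delta$ for small $\delta$. Otherwise there are $\delta_i\to0$, points $q^i\in\Delta_{\delta_i}$ and unit tangent vectors $v^i$ with
\[
(1-\delta_i)\sum_x\frac{(v^i_x)^2}{q^i_x+2\delta_i}+\sum_k\gamma_k\frac{\dot\ell_k(v^i)^2}{\ell_k(q^i)}\le0 .
\]
Pass to limits $z\in\bS_1$ and $v$. The second sum converges, so the first is bounded. Hence $\supp v\subset\supp z$ and $H(z)[v]\le0$. This contradicts (H1) and statement 1.

Fix such a $\delta$, and put $U_\delta:=\sum_x[q_x+\delta]$. Using $[f]=\langle f,\delta\rangle+[f+\delta]$ twice, we get
\begin{align*}
T={}&\Big\{\sum_x\langle q_x,\delta\rangle+\frac1NU_\delta\Big\}\\
&+\Big\{(1-\delta)\sum_x\langle q_x+\delta,\delta\rangle+T_\delta+\Big(\delta-\frac1N\Big)U_\delta\Big\},
\end{align*}
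where we take an integer $N>\max\{1/\delta,\,2(1+m\delta)\}$. By (\ref{eq.copies}), the first term in braces is the sum of the kernels of the functions
\[
\frac1N\binom Nk\frac{q_x^k\,\delta^{N-k}}{(q_x+\delta)^{N-1}}\qquad(x\in\Omega_1,\ 0\le k\le N).
\]
Each of them is continuous on $\bS_1$ and positive at $\one_x$. Their sum is the constant $(1+m\delta)/N<1/2$.

For the second term we work on $\Delta_\delta$, with barycentric coordinates $(q_x+\delta)/(1+m\delta)$. Let $\tilde\cC$ and $\tilde U=U_\delta/(1+m\delta)$ be the cone and the kernel $U$ of this simplex. The brackets $\langle q_x+\delta,\delta\rangle$ lie in $\tilde\cC$. By Proposition \ref{prop.core}, the second term therefore has the form $\xi+\theta\tilde U$ with $\xi\in\tilde\cC$ and $0<\theta<1/2$. By Lemma \ref{lem.unit}, it is the sum of the kernels of rational functions whose sum is a constant less than $1/2$. These functions are positive and continuous on the interior of $\Delta_\delta$, which contains $\bS_1$.

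Adjoin a positive constant so that all the functions sum to $1$. They then form a distribution $p_q$, and the sum of their kernels is $D(p_u\|p_q)$.
\end{proof}

Recall that $W$ is \emph{less noisy} than $V$ if $D(Wu\|Wq)\ge D(Vu\|Vq)$ for all $u,q$ \cite{KM}.

\begin{coro}
Let $W$ and $V$ be positive channels.
\begin{enumerate}
\item For $\lambda>0$, the kernel $\lambda D(u\|q)-D(Wu\|Wq)$ has the form $D(p_u\|p_q)$ on a finite set if and only if $\lambda>\eta(W)$.
\item $W$ is less noisy than $V$ if and only if $D(Wu\|Wq)-D(Vu\|Vq)+\lambda D(u\|q)$ has this form for every $\lambda>0$.
\end{enumerate}
\end{coro}
\begin{proof}
Kernels of the form $D(p_u\|p_q)$ are closed under positive multiples: take independent copies and mix with a fixed new symbol. So we may divide by $\lambda$ and apply Theorem \ref{thm.pos}. The second claim follows from Pinsker's inequality in one direction and from $\lambda\to0$ in the other. For the first claim, it remains to check that
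\begin{equation}\label{eq.eta}
D(u\|q)-\mu D(Wu\|Wq)\ \text{satisfies a Pinsker inequality}\iff\mu\,\eta(W)<1 .
\end{equation}
If $\mu\,\eta(W)<1$, the kernel is at least $(1-\mu\,\eta(W))D(u\|q)$. Conversely, positivity of $W$ gives $D(Wu\|Wq)\le K\|u-q\|^2$ for some $K>0$. A Pinsker inequality with constant $\varepsilon$ then yields $(\mu+\varepsilon/K)\,\eta(W)\le1$.
\end{proof}

\section{Information geometric view of the Arimoto algorithm}\label{sec.Arimoto}

We first show that the identity (\ref{eq.rep}) produces a pair. The channels in the next proposition need not be positive.

\begin{prop}\label{prop.pair}
Assume (\ref{eq.rep}), and assume that $p_q(*)$ is a constant $\kappa$ for some $*\in\Omega$. Then the Arimoto map (\ref{eq.F}) is an em-algorithm with bijective $\rho$, and for some constant $b$,
\begin{equation}\label{eq.obj}
D(P\|E)=b-J(\rho(P))\qquad(P\in M).
\end{equation}
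If each $p_q(\omega)$ extends continuously to $\bS_1$ and is positive at some vertex, then the pair is interior.
\end{prop}
\begin{proof}
Let $K_x$ be a limit point of $p_u$ as $u\to\one_x$. By (\ref{eq.rep}) and Lemma \ref{lem.affine},
\begin{equation}\label{eq.K}
D(K_x\|p_q)=T(\one_x,q),\qquad \sum_xq_xAK_x=Ap_q .
\end{equation}
The new sample space consists of all $(x,\omega)$ with $K_x(\omega)>0$, together with a point $(0,\omega)$ for each $\omega$ that has no such $x$. Choose a conditional distribution $\pi(x|\omega)$ that is positive on this space. Put
\[
P_q(x,\omega):=q_xK_x(\omega),\qquad e_q(x,\omega):=p_q(\omega)\pi(x|\omega),
\]
with $P_q(0,\omega):=0$. The set $M:=\{P_q:q\in\cS_1\}$ is a mixture family, and we let $\rho(P_q):=q$. Under the additional assumption there are no points $(0,\omega)$, so all $P_q$ are strictly positive.

All $e_q$ lie in one exponential family $E$ with the function space $\cF$ of Lemma \ref{lem.affine}. The second equation in (\ref{eq.K}) says that $\Pi^{(m)}P_q=e_q$. The first gives
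\[
D(P_u\|e_q)=\sum_xu_x\{\log u_x+T(\one_x,q)+b_x\},\qquad b_x:=-\sum_\omega K_x(\omega)\log\pi(x|\omega).
\]
Write $b_x=b'_x-\kappa\log\pi(x|*)$, where $b'_x$ does not involve $\pi(\cdot|*)$. With the choice $\pi(x|*)\propto\exp\{(b'_x+d_x)/\kappa\}$, we get $b_x=b-d_x$ for a constant $b$. Therefore
\[
D(P_u\|e_q)=b+\sum_xu_x\Big\{\log\frac{u_x}{q_x}-\sum_jc_jD(W_j(\cdot|x)\|W_jq)-d_x\Big\}.
\]
The minimum over $u$ is attained at $u=F(q)$, and the value at $u=q$ is $b-J(q)$.
\end{proof}

\noindent\textbf{Example.} For the ordinary Arimoto algorithm on a positive channel with $n$ outputs, a family satisfying (\ref{eq.rep}) can be written down. Choose $N\ge3$ with $1/(Nn)<\min W(y|x)$. As in Yu's squeezing method \cite{Yu}, we remove a part common to all rows:
\[
f_{y,0}:=\frac1{Nn},\qquad f_{y,x}:=\Big(W(y|x)-\frac1{Nn}\Big)q_x,\qquad \sum_{i=0}^mf_{y,i}=(Wq)(y).
\]
Draw one output, and then $N$ conditionally independent inputs:
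\[
p_q(y,i_1,\dots,i_N):=\frac{(Wq)(y)}{N-1}\prod_{k=1}^N\frac{f_{y,i_k}}{(Wq)(y)},\qquad p_q(*):=\frac{N-2}{N-1}.
\]
Put $D_W:=D(Wu\|Wq)$. Then $\sum_y\langle f_{y,0},\dots,f_{y,m}\rangle=(1-1/N)U-D_W$, and (\ref{eq.copies}) gives $D(p_u\|p_q)=U-D_W$. The resulting pair is not interior. To obtain an interior pair and the exact range of step sizes, we use Theorem \ref{thm.pos}.

\medskip
The impossibility results come from a rigidity property. An em-algorithm cannot collapse a direction at one place, even on the boundary, unless it collapses that direction everywhere.

\begin{lemm}\label{lem.rigid}
Let $F:\cS_1\to\cS_1$ be an em-algorithm, let $v\neq0$ be tangent, and put $Q:=\{z\in\bS_1:\supp v\subset\supp z\}$. Then one of the following holds.
\begin{description}
\item[(a)] $F(q+tv)=F(q)$ whenever $q,\,q+tv\in\cS_1$.
\item[(b)] There are $c>0$ and a continuous function $\psi$ on $Q$, smooth on each open face of $\bS_1$ contained in $Q$, such that
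\[
\psi(F(q+tv))-\psi(F(q))\ge ct\qquad(t>0,\ \ q,\,q+tv\in\cS_1).
\]
\end{description}
\end{lemm}

We prove it in Section \ref{app.rigid}. For an Arimoto map, (a) implies $H(q)[v]=0$ for all $q$.

\begin{theo}\label{thm.main}
Let the channels $W_j$ be positive. The Arimoto map (\ref{eq.F}) is an em-algorithm if and only if $T$ satisfies a Pinsker inequality. In this case the pair can be chosen interior, with $\rho$ bijective and (\ref{eq.obj}) valid.
\end{theo}
\begin{proof}
Sufficiency and the last sentence follow from Theorem \ref{thm.pos} and Proposition \ref{prop.pair}.

Suppose that $T$ satisfies no Pinsker inequality. We claim that there are $z\in\bS_1$ and $v\ne0$ such that $v$ is in the kernel of the form $H(z)$ on the tangent space of the open face containing $z$.

If $H$ fails to be positive definite somewhere on $\cS_1$, then by (H2) and connectedness it is singular at some $z\in\cS_1$. Otherwise, take $q^i\in\cS_1$ and unit tangent vectors $v^i$ with $H(q^i)[v^i]\to0$, and pass to limits $z$ and $v$. As before, $\supp v\subset\supp z$ and $H(z)[v]\le0$. The form $H(z)$ is positive semidefinite on the face by (H1), so $v$ is in its kernel. This proves the claim.

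By (\ref{eq.F}), the map $F$ extends continuously to $\bS_1$ and maps each open face smoothly into itself. The computation of its derivative in Section \ref{sec.channel} applies on each face, so $F(z+tv)=F(z)+O(t^2)$. Now assume that $F$ is an em-algorithm. Case (a) of Lemma \ref{lem.rigid} is excluded by (H2). In case (b), letting $q\to z$ gives
\[
ct\le\psi(F(z+tv))-\psi(F(z))=O(t^2)
\]
for small $t>0$, which is impossible.
\end{proof}

Combining the theorem with (\ref{eq.eta}) and $\eta(W)<1$, we obtain the following.

\begin{coro}\label{cor.step}
For a positive channel $W$, the Arimoto algorithm with step size $\mu>0$ is an em-algorithm if and only if $\mu\,\eta(W)<1$. In particular, the ordinary Arimoto algorithm is the em-algorithm of an interior pair $(M,E)$, and $C=b-\inf_{P\in M}D(P\|E)$.
\end{coro}

We now allow zero transition probabilities.

\begin{theo}\label{thm.zero}
Let $W$ be any channel. The Arimoto algorithm with step size $0<\mu<1$ is an em-algorithm. The ordinary Arimoto algorithm is an em-algorithm if and only if the zero-error capacity of $W$ is $0$ or $W$ is noiseless.
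\end{theo}
\begin{proof}
The kernel of the ordinary algorithm is
\[
T=U-D(Wu\|Wq)=\sum_y\langle W(y|x)q_x\rangle_x\in\cC .
\]
The kernel for step size $\mu<1$ is $\mu T+(1-\mu)U$. Lemma \ref{lem.unit} writes it as a sum of kernels of functions whose sum is a constant less than $1$. After adjoining a positive constant, Proposition \ref{prop.pair} applies.

The same argument works for $\mu=1$ if $\theta U\preceq T$ for some $0<\theta<1$. If $W$ is noiseless, then $T=0$ and we take $\Omega=\{*\}$.

Suppose that every two inputs are confusable. Let $\gamma$ be the least nonzero entry of $W$. For $x\ne x'$, choose a common output; splitting and deleting entries then gives $\gamma\langle q_x,q_{x'}\rangle\preceq T$.

Fix $x$, and form all products that take one factor from each of the $m-1$ tuples $(q_x,q_{x'})$, $x'\ne x$. By (R3), their bracket is
\[
\sum_{x'\neq x}a_{x'}\langle q_x,q_{x'}\rangle,\qquad a_{x'}:=\prod_{x''\ne x,x'}(q_x+q_{x''}),
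\]
and $1-a_{x'}\in\cP\cup\{0\}$. The products include $q_x^{m-2}q_1,\dots,q_x^{m-2}q_m$. Deleting the others and using (R1), we obtain
\[
q_x^{m-2}\,U\preceq\sum_{x'\ne x}\langle q_x,q_{x'}\rangle\preceq\frac{m-1}{\gamma}\,T .
\]
By P\'olya's theorem, $\sum_xq_x^{m-2}-c\in\cP$ for some $c>0$. Summing over $x$ gives $\theta U\preceq T$ for all small $\theta>0$.

Conversely, suppose that $F$ is an em-algorithm and that $x\neq x'$ are not confusable. Apply Lemma \ref{lem.rigid} to $v=\one_x-\one_{x'}$. Let $q^\varepsilon$ give mass $\varepsilon$ to every other input and divide the rest equally between $x$ and $x'$. We have
\[
F(q)_i\ \propto\ \prod_y\Big(\frac{q_iW(y|i)}{(Wq)(y)}\Big)^{W(y|i)} .
\]
Evaluate this product at $q^\varepsilon$ and at $q^\varepsilon+v/4$, and let $\varepsilon\to0$.
\begin{itemize}
\item For $i\in\{x,x'\}$, both values tend to $1$.
\item If $i$ is confusable with $x$ or $x'$, both values tend to $0$.
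\item For the remaining $i$, the two values are equal and independent of $\varepsilon$.
\end{itemize}
Thus $F(q^\varepsilon)$ and $F(q^\varepsilon+v/4)$ have the same limit in $Q$, which excludes case (b). Hence $H(q)[v]=0$, that is,
\[
\frac1{q_x}+\frac1{q_{x'}}=\sum_y\frac{W(y|x)^2}{(Wq)(y)}+\sum_y\frac{W(y|x')^2}{(Wq)(y)} .
\]
Since $Wq\ge q_xW_x$ and $Wq\ge q_{x'}W_{x'}$, this equality forces $x$ and $x'$ to be confusable with no input at all. Every further input $x''$ is then not confusable with $x$, and the same argument applies to $x$ and $x''$. Therefore $W$ is noiseless.
\end{proof}

\section{Backward em-algorithm}\label{sec.back}

Given $p\in M$, the Backward em-algorithm \cite{Toyota} seeks $p^+\in M$ with $\tau(p^+)=p$. It is well defined from every starting point exactly when $\tau$ is a bijection. We show that in this case it is itself an em-algorithm.

\begin{theo}\label{thm.back}
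Let $(M,E)$ be an interior pair whose em-map $\tau$ is a bijection. Then $\tau^{-1}$ is an em-algorithm. The new pair $(M^\vee,E^\vee)$, which need not be interior, can be chosen so that
\[
\min_{\rho(P)=p}D(P\|E^\vee)=b-D(p\|E)\qquad(p\in M)
\]
for a constant $b$.
\end{theo}
\begin{proof}
Since $\tau$ is injective and factors through $A$, the map $A$ is injective on the affine hull $\aff M$. Consider the mixture family
\[
\tilde M:=\{s\in\cS(\Omega):As\in A(\aff M)\}\supset M .
\]
For $s\in\tilde M$, let $r(s)$ be the point $p\in\aff M$ with $Ap=As$.

We claim that $p\in M$. Put $e:=\Pi^{(m)}s$. By surjectivity, $\Pi^{(e)}e=\tau(p_1)$ for some $p_1\in M$; put $e_1:=\Pi^{(m)}p_1$. The points $e$ and $e_1$ have the same e-projection, so $\log(e/e_1)$ annihilates the vectors parallel to $M$. Since $\log(e/e_1)\in\cF$, we get
\[
0=\sum(p-p_1)\log\frac e{e_1}=\sum(e-e_1)\log\frac e{e_1}.
\]
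Hence $e=e_1$, so $Ap=Ap_1$ and $p=p_1\in M$.

Each coordinate of $r$ is thus a nonnegative affine function on the closure of $\tilde M$. By Farkas' lemma there are numbers $L(z|\omega)\ge0$ with
\[
r(s)(z)=\sum_\omega L(z|\omega)s(\omega)\qquad(z\in\Omega,\ s\in\tilde M).
\]
Choose an integer $N\ge2$ with $N\ge\sum_zL(z|\omega)$ for all $\omega$. Complete $L/N$ to a channel $\hat L$ from $\Omega$ to $\Omega\cup\{*\}$. Similarly, complete $p/N$ to a distribution $\hat p$ on $\Omega\cup\{*\}$. The input $s$ then gives the output distribution $\hat p$ with $p=r(s)$.

On $\Omega\times(\Omega\cup\{*\})^N$, let $P_s$ be the law of $(\omega,z,\dots,z)$, where $\omega\sim s$ and $z\sim\hat L(\cdot|\omega)$. Put
\[
M^\vee:=\{P_s:s\in\tilde M\},\qquad \rho(P_s):=r(s),\qquad E^\vee:=\{\nu'\otimes h^{\otimes N}:h\in\cS(\Omega\cup\{*\})\},
\]
where $\nu'\in\cS(\Omega)$ is chosen below. The m-projection of $P_s$ onto $E^\vee$ is $e^\vee_p:=\nu'\otimes\hat p^{\otimes N}$, which depends only on $p=r(s)$. For $p_0\in M$, a direct computation gives
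\[
D(P_s\|e^\vee_{p_0})=\sum s\log s-\sum p\log p_0-\sum s\log\nu'+\lambda(s),
\]
where $\lambda$ is an affine function that does not depend on $p_0$ or $\nu'$.

The expression $\sum(p-s)\log\nu$ is also affine in $s$. We can therefore choose $\nu'$ so that the last two terms add up to $b+\sum(p-s)\log\nu$ for a constant $b$. Since $Ap=As$, we may replace $\nu$ here by $e:=\Pi^{(m)}p\in E$. The result is
\begin{equation}\label{eq.back}
D(P_s\|e^\vee_{p_0})=b+D(s\|e)+D(p\|p_0)-D(p\|E).
\end{equation}
For fixed $p$, the minimum over $s$ is attained at $s=e\in\tilde M$. Taking $p_0=p$ gives the formula in the theorem.

Finally, let $P_s$ be the e-projection of $e^\vee_{p_0}$ onto $M^\vee$. By (\ref{eq.back}), the point $p=r(s)$ minimizes $D(p\|p_0)-D(p\|E)$ on $M$. The derivative of $D(\cdot\|E)$ at $p$ along $w$ is $\sum w\log(p/e)$. Hence $\sum w\log(p_0/e)=0$ for all $w$ parallel to $M$. This says that $p_0=\Pi^{(e)}e=\tau(p)$.
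\end{proof}

For the pair that Toyota attaches to a positive channel, the reversal can be done inside the simplex. There $\tau(q)_x\propto q_x\exp\{-D(W_x\|Wq)\}$, so $\tau^{-1}(q_0)$ is the maximizer of the strictly concave function $I(q,W)-D(q\|q_0)$. Choose $k_x,k'_x\in\cS(\{0,1\})$ such that $D(k_x\|k'_x)$ is the entropy of $W_x$. On the disjoint union of $\Omega_1\times\{0,1\}$ and $\Omega_2$, put
\[
P_q:=\tfrac12\,q_xk_x(i)\oplus\tfrac12\,Wq,\qquad e_{t,q}:=t\,q_xk'_x(i)\oplus\frac{1-t}{|\Omega_2|}\qquad(0<t<1).
\]
These two families form an interior pair with $\Pi^{(m)}P_q=e_{1/2,q}$, and
\[
2D(P_q\|e_{1/2,q_0})=D(q\|q_0)-I(q,W)+\log|\Omega_2| .
\]
Its em-algorithm is therefore Toyota's Backward em-algorithm.

\section{Concluding Remarks}\label{sec.concl}

For positive channels, the Arimoto algorithm and the Backward em-algorithm are both exact em-algorithms inside finite probability simplices. The apparent difference in direction disappears when the sample space is changed. For the Arimoto algorithm, the limits of this description are set by the contraction coefficient and the zero-error capacity.

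Several questions remain open. Our proof of Theorem \ref{thm.pos} uses the Hahn-Banach theorem and gives no bound on the size of $\Omega$, so the results are structural and do not give a faster algorithm. For channels with zero entries we have treated only step sizes $\mu\le1$, and we do not know when the pair can be chosen interior. Both of these last two problems call for a version of Proposition \ref{prop.core} in which the $\ell_k$ may vanish on the boundary. It is also natural to ask whether Theorem \ref{thm.pos} has an analogue for the quantum relative entropy.

\section{Appendices}\label{sec.app}

\subsection{Proof of Proposition \ref{prop.core}}\label{app.core}

Put $G:=\sum_k\gamma_k[\ell_k]$. The space $V:=\cC-\cC$ is stable under multiplication by polynomials. By Lemma \ref{lem.unit}, each $\xi\in V$ satisfies $-KU\preceq\xi\preceq KU$ for some $K$. In this proof, ``positive'' means strictly positive on $\bS_1$.

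\medskip
\noindent\emph{Step 1: logarithms in $V$.}
Use $b_i:=1+q_i$, $i<m$, as coordinates on the simplex, and write $\partial_i$ for the partial derivatives. For a positive polynomial $f$, put
\[
\xi_f(u,q):=f(u)\log\frac{f(u)}{f(q)}-\sum_{i<m}b_i(u)\,\partial_if(u)\log\frac{b_i(u)}{b_i(q)} .
\]
For constants $c>0$ we have $\xi_c=\xi_{b_i}=0$. Moreover,
\begin{equation}\label{eq.xi}
\xi_{fg}=f\xi_g+g\xi_f,\qquad \xi_f+\xi_g-\xi_{f+g}=\langle f,g\rangle ,
\end{equation}
and the last bracket lies in $\cC$ by P\'olya's theorem. By induction, $\xi_f\in V$ whenever $f$ has nonnegative coefficients in the $b_i$. For any positive $f$, choose $g\neq0$ such that $g$ and $f+g$ both have this property. Then (\ref{eq.xi}) shows that $\xi_f\in V$. Since $\sum_k\gamma_k\ell_k$ is constant, we have $G=\sum_k\gamma_k\xi_{\ell_k}\in V$.

\medskip
\noindent\emph{Step 2: localization.}
This step is the method of pure states \cite{EHS,BSS}. A \emph{state} is a linear functional $\Lambda$ on $V$ that is nonnegative on $\cC$ and satisfies $\Lambda(U)=1$.

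Suppose that $G+\theta U\notin\cC$ for some $\theta>0$. The functional $\xi\mapsto\inf\{t:\xi\preceq tU\}$ is finite and sublinear on $V$, and its value at $-G$ is at least $\theta$. Every linear functional that it dominates is a state. By the Hahn-Banach theorem, some state has $\Lambda(G)<0$. The states form a compact convex set for pointwise convergence, so by the Krein-Milman theorem we may take $\Lambda$ extreme.

The functionals $\Lambda_x(\xi):=\Lambda(q_x\xi)$ are nonnegative on $\cC$ and sum to $\Lambda$. Put $z_x:=\Lambda_x(U)$, so that $z\in\bS_1$. If $z_x=0$, then $\Lambda_x=0$; otherwise $\Lambda_x/z_x$ is a state. Extremality gives $\Lambda_x=z_x\Lambda$. Hence
\[
\Lambda(a\xi)=a(z)\Lambda(\xi)\qquad\text{for every polynomial }a .
\]
We shall deduce that $\Lambda(G)\ge0$, which is a contradiction.

Let $R$ be the ring of quotients $f/g$ of polynomials with $g$ positive, and let $R_+$ be the set of its positive elements. By (\ref{eq.xi}), the function $\Phi(f):=-\Lambda(\xi_f)/f(z)$ turns products of positive polynomials into sums. It therefore extends to a homomorphism on the multiplicative group $R_+$. Put $\Theta(f):=f(z)\Phi(f)$. Then, for $f,g\in R_+$ and constants $c>0$,
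\begin{equation}\label{eq.Theta}
\begin{gathered}
\Theta(c)=0,\qquad\Theta(fg)=f(z)\Theta(g)+g(z)\Theta(f),\\
\Theta(f+g)\ge\Theta(f)+\Theta(g).
\end{gathered}
\end{equation}
For polynomials the inequality is $\Lambda(\langle f,g\rangle)\ge0$. For quotients, take a common denominator $h$ and use
\[
\Theta(f/h)=\frac{\Theta(f)-f(z)\Phi(h)}{h(z)} .
\]
In particular, $\Theta$ is positively homogeneous and concave on $R_+$.

\medskip
\noindent\emph{Step 3: the derivative of $\Theta$ at $1$.}
By concavity, the limit
\[
L(w):=\lim_{t\downarrow0}\frac{\Theta(1+tw)}t
\]
exists and is finite for each $w\in R$. The functional $L$ is positively homogeneous and superadditive. By (\ref{eq.Theta}),
\begin{equation}\label{eq.sq}
\Theta(1-t^2w^2)=(1-tw(z))\,\Theta(1+tw)+(1+tw(z))\,\Theta(1-tw).
\end{equation}
The left-hand side is $O(t^2)$, so $L(w)+L(-w)=0$. Hence $L$ is linear, and the limit is two-sided. We have $L(1)=0$, and concavity gives
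\begin{equation}\label{eq.tangent}
\Theta(f)\le L(f)\qquad(f\in R_+).
\end{equation}
If $w(z)=0$, the right-hand side of (\ref{eq.sq}) is nonpositive by concavity. Dividing by $t^2$, we obtain
\begin{equation}\label{eq.squares}
L(w^2)\ge0\qquad(w\in R,\ w(z)=0).
\end{equation}

\medskip
\noindent\emph{Step 4: positive multiples of squares.}
We claim that
\begin{equation}\label{eq.weighted}
L(aw^2)\ge0\qquad(a\in R_+,\ w\in R,\ w(z)=0).
\end{equation}
As in the theory of moments on semigroups \cite{BCR}, we derive this from a growth bound. By scaling, we may assume that $0<a<1$ on $\bS_1$. Put $y:=1-a$.

Let $h\in R$ satisfy $0<h<1$. By (\ref{eq.Theta}), both $\Theta(y^kh)$ and $\Theta(ay^kh)$ are $O(k\,y(z)^k)$ as $k\to\infty$, and $y(z)<1$. We have
\[
1-y^kh=(1-h)+\sum_{i=0}^{k-1}ay^ih .
\]
Apply (\ref{eq.tangent}) to $y^kh$ and to $1-y^kh$, and use the superadditivity of $\Theta$. This gives
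\[
\Theta(y^kh)\le L(y^kh)\le-\Theta(1-h)-\sum_{i=0}^{k-1}\Theta(ay^ih).
\]
Thus $L(y^kh)$ is bounded in $k$. By linearity, the same holds for every $h\in R$.

In particular, the sequence $m_k:=L(y^{2k}w^2)$ is bounded. By (\ref{eq.squares}),
\[
m_k-2m_{k+1}+m_{k+2}=L\big((y^k(1-y^2)w)^2\big)\ge0 .
\]
A bounded convex sequence is nonincreasing, so $m_0\ge m_1$. Since $2a=(1-y^2)+a^2$, we get
\[
2L(aw^2)=m_0-m_1+L((aw)^2)\ge0 .
\]

\medskip
\noindent\emph{Step 5: integration of the Hessian.}
Put $w_k:=\ell_k/\ell_k(z)-1$. Then $w_k(z)=0$ and $\sum_k\gamma_k\ell_k(z)w_k=0$. For $0\le s\le1$, define
\[
\varphi(s):=\sum_k\gamma_k\ell_k(z)\,\Theta(1+sw_k).
\]
We have $\varphi(0)=0$ and $\varphi(1)=\sum_k\gamma_k\Theta(\ell_k)=-\Lambda(G)$. By (\ref{eq.Theta}), for small $|t|$,
\[
\Theta(1+(s+t)w_k)=\Theta(1+sw_k)+\Theta\Big(1+t\frac{w_k}{1+sw_k}\Big).
\]
Hence $\varphi$ is differentiable, and
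\[
\varphi'(s)=L\Big(\sum_k\gamma_k\ell_k(z)\frac{w_k}{1+sw_k}\Big)=-s\,L(\sigma_s),
\]
where
\[
\sigma_s(q):=\sum_k\gamma_k\ell_k(z)\frac{w_k(q)^2}{1+sw_k(q)}=\sum_k\gamma_k\frac{\dot\ell_k(q-z)^2}{\ell_k(z+s(q-z))}.
\]
The function $\sigma_s$ is a quadratic form in $q_i-z_i$, $i<m$. Its matrix has entries in $R$ and, by hypothesis, is positive definite at every $q\in\bS_1$. Complete the squares. The pivots are quotients of leading principal minors, so they lie in $R_+$. This writes $\sigma_s$ as a finite sum of terms $aw^2$ as in (\ref{eq.weighted}). Therefore $\varphi'\le0$, and $\Lambda(G)=-\varphi(1)\ge0$. \qed

\subsection{Proof of Lemma \ref{lem.rigid}}\label{app.rigid}

Let $(M,E)$ and $\rho$ be as in Definition \ref{def.em}, and let $e_q$ be the m-projection of the points of $\rho^{-1}(q)$. The map $\rho$ extends to an affine surjection $\overline M\to\bS_1$, and $AP$ is an affine function of $\rho(P)$. Choose $P^x\in\overline M$ with $\rho(P^x)=\one_x$. For $z\in\bS_1$, let $\sigma(z)$ be the minimizer of $D(\cdot\|\nu)$ on the fibre of $\overline M$ over $z$.

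We first check that $\sigma$ is continuous. If $P$ lies over $z$ and $z'\ge\theta z$ coordinatewise, with $\theta\geq0$, then
\begin{equation}\label{eq.fibre}
\theta P+\sum_x(z'_x-\theta z_x)P^x
\end{equation}
is a point of $\overline M$ over $z'$. As $z'\to z$ we can let $\theta\to1$, so every point of the fibre over $z$ is a limit of points of nearby fibres. Compactness and uniqueness of the minimizer now give continuity.

Formula (\ref{eq.fibre}) also shows that all fibres over one open face have the same largest support. This is the support of $\sigma(z)$, so $\sigma$ is smooth on each open face by the implicit function theorem.

Put $w:=\sum_xv_xP^x$, a vector parallel to $M$. For $z\in Q$, the fibre over $z$ contains $\sum_xz_xP^x$, so $\supp w\subset\supp\sigma(z)$. Therefore
\[
\psi(z):=\sum_\omega w(\omega)\log\sigma(z)(\omega)
\]
is continuous on $Q$ and smooth on its open faces.

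Let $q\in\cS_1$. On each fibre, $D(\cdot\|e_q)$ and $D(\cdot\|\nu)$ differ by a constant. Hence $\Pi^{(e)}e_q=\sigma(F(q))$, and the characterization of the e-projection gives $\psi(F(q))=\sum w\log e_q$.

Let $u=q+tv\in\cS_1$ with $t>0$. Then $Ae_u-Ae_q=tAw$. If $Aw=0$, then $e_u=e_q$, and (a) holds. Otherwise, we use $\log(e_u/e_q)\in\cF$ and Pinsker's inequality to get
\[
\psi(F(u))-\psi(F(q))=\frac1t\sum(e_u-e_q)\log\frac{e_u}{e_q}\ge\frac1t\|e_u-e_q\|^2\ge ct ,
\]
where $c>0$ depends only on $A$ and $w$. This is (b). \qed

\end{document}
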